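# Exact Limits of Least Squares and an Optimal Adjustment for Two-sided Dimension Reduction under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Methods that reduce a group of matrices to common row and column subspaces are usually judged by how closely they match the least squares fit, known as GLRAM. We determine how good that benchmark is. The number of matrices, the ranks and the coefficient matrices are fixed, the noise is i.i.d. Gaussian with known variance, and the two dimensions grow proportionally. We obtain a finite-dimensional formula for the global least squares optimum and, when there are enough matrices, its exact phase transition. Least squares turns out not to be optimal. It can return subspaces asymptotically orthogonal to the truth on data from which the cheaper 2DSVD or APVD recovers a signal direction almost perfectly. We then add an explicit spectral penalty, with no tuning parameter, to the least squares criterion. Given only upper bounds on the ranks, the new estimator attains the best possible limiting subspace overlaps and denoising error for every choice of coefficient matrices. No estimator does better uniformly over the subspaces, even if it knows the coefficients.

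*Keywords:* Dimension reduction, Matrix-valued data, Phase transition, Tucker decomposition

## 1. Introduction

Imaging studies often produce one large matrix per subject. A standard way to summarize such a group is to write each matrix as a common left basis, times a small individual coefficient matrix, times a common right basis. The least squares fit of this model is the *generalized low rank approximation of matrices* (GLRAM) of Ye [1], also called the Tucker-2 decomposition.

GLRAM is costly, so several substitutes have been proposed. They include the *two-dimensional singular value decomposition* (2DSVD) [2], the *population value decomposition* (PVD) [3], and the *adjusted PVD* (APVD) of Wang, Shen and Truong [4]. The simulations in [4] use ten noisy matrices with up to several hundred rows and columns. They compare subspace errors, and GLRAM serves as the gold standard. Classical asymptotics support that choice: with fixed dimensions and many Gaussian subjects, least squares is at least as efficient as 2DSVD [5].

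A few large matrices call for a different limit, and two questions arise. How accurate is GLRAM in that limit? Is it the right target?

For a single matrix the answers are known. The SVD has a sharp phase transition with explicit overlaps [6], and singular value shrinkage gives optimal denoising [7]. For several matrices sharing one side, Baharav et al. [8] find the exact performance of weighted stacking methods. For shared subspaces and low-rank tensors, optimal rates are known up to constants [9, 10]. Sharp results exist for SVDs of tensor unfoldings [11] and for rank-one maximum likelihood [12].

Closest to our setting is the Bayesian matrix tensor product model, in which the coefficient matrices are known. Its mutual information is studied in [13, 14]. Rossetti and Reeves [15] analyze message passing for it and identify the weak recovery condition. Yang, Sen and Lu [16] obtain a spectral threshold for a related multi-view model. To our knowledge, the least squares optimum of general rank has not been characterized, and no estimator was known to attain the optimal error with unknown coefficients.

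We answer both questions for a fixed number of matrices, fixed ranks and coefficients, i.i.d. Gaussian noise of known variance, and proportional dimensions.

1. We find the limit of the set of all cores obtainable by projecting the data on both sides (Theorem 1). This determines the global GLRAM optimum. With enough matrices it also gives an explicit phase transition (Theorem 2).
2. If the true ranks $r_L,r_R$ are used, are not both one, and there are at least $r_L+r_R-1$ matrices, then GLRAM misses the optimal threshold for almost every choice of coefficients (Corollary 1). In explicit examples it loses to 2DSVD and to APVD by nearly the largest possible margin.
3. A penalized criterion, *adjusted GLRAM* (AGLRAM), attains the optimal overlaps and denoising error for all coefficients, given upper bounds on the ranks (Theorems 3 and 4).

The key observation is that the amount of noise a fit can absorb depends on the shape of its core. Least squares favors cores whose two unfoldings have flat spectra, because these absorb the most noise. A signal with a different shape can therefore be passed over. Our penalty removes this preference.

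Section 2 gives the model and reviews existing methods. Section 3 defines AGLRAM, and Section 4 states the theory. Section 5 works out two examples, and Section 6 concludes. All proofs are in Appendix A.

## 2. Preliminaries

### 2.1. The model

We observe
$$X_i=LW_iR^T+E_i,\qquad i=1,\dots,I.\tag{1}$$
The matrices $L\in\mathbb R^{m\times r_L}$ and $R\in\mathbb R^{n\times r_R}$ have orthonormal columns. All entries of all $E_i$ are independent $N(0,1/n)$. Throughout, $I,r_L,r_R$ and the $W_i$ are fixed, while $n\to\infty$ and $m/n\to\alpha\in(0,\infty)$. We do not center the data.

A letter without the index $i$ denotes the whole tuple. For example, $U^TXV=(U^TX_iV)_{i\le I}$. Tuples carry the inner product $\langle A,B\rangle=\sum_i\operatorname{tr}A_i^TB_i$ and its norm $\|\cdot\|_F$. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_*$ for the nuclear norm and $\mathrm{Id}$ for an identity matrix. For a tuple $A$, put
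$$\Phi_A(y)=\sum_iA_iyA_i^T,\quad \Phi_A^*(x)=\sum_iA_i^TxA_i,\quad S_L(A)=\Phi_A(\mathrm{Id}),\quad S_R(A)=\Phi_A^*(\mathrm{Id}).$$

The fitted bases $U\in\mathbb R^{m\times p}$ and $V\in\mathbb R^{n\times q}$ have orthonormal columns, with $p,q$ fixed. We measure accuracy by the *overlap* $L^TUU^TL$ and its right analogue. Its eigenvalues are the squared cosines of the principal angles. When $p=r_L$, the squared subspace distance used in [4] is one minus its smallest eigenvalue.

### 2.2. Review of existing methods

GLRAM minimizes $\|X-UAV^T\|_F^2$ over $U$, $V$ and the core $A$. Equivalently, it maximizes $\|U^TXV\|_F$. By a *GLRAM solution* we mean a pair that attains this global maximum up to $o_P(1)$. The alternating algorithm of [1] is a heuristic for finding one.

2DSVD estimates $L$ by the leading left singular vectors of $[X_1,\dots,X_I]$. PVD and APVD first truncate the SVD of each $X_i$, and then apply an SVD to the collected singular vectors. APVD scales these vectors by their singular values.

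All three methods rest on ordinary SVDs. For one matrix, a signal of singular value $\theta$ is visible when $\theta>\alpha^{1/4}$. Its limiting left squared cosine is then [6]
$$\frac{\theta^4-\alpha}{\theta^2(\theta^2+\alpha)}.\tag{2}$$
Thus the individual SVDs see a signal when $\max_i\|W_i\|>\alpha^{1/4}$. After rescaling, the left estimate of 2DSVD sees one when $I^{-1/4}\|S_L(W)\|^{1/2}>\alpha^{1/4}$.

## 3. Adjusted GLRAM

### 3.1. The AGLRAM criterion

For $s\ge0$, define
$$j_\alpha(s)=\inf_{t>0}\ \tfrac12\{ts+\alpha\log(1+1/t)\}.$$
For $s>0$, the infimum is attained at the positive root $t_\alpha(s)$ of $t(1+t)s=\alpha$, and $j_\alpha'=t_\alpha/2$. Functions of symmetric matrices act on their eigenvalues. AGLRAM minimizes
$$\tfrac12\|X-UAV^T\|_F^2+\operatorname{tr}j_{m/n}(S_L(A))+\operatorname{tr}j_1(S_R(A))\tag{3}$$
over $U$, $V$ and $A$. An *AGLRAM solution* attains the minimum up to an additive $o_P(1)$.

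The penalty acts on the singular values $\sigma$ of the two unfoldings of the core. The function $j_\alpha(\sigma^2)$ behaves like $\sqrt\alpha\,\sigma$ near zero and like $\alpha\log\sigma$ at infinity.

### 3.2. Computation

Although (3) is not convex, it can be reduced to eigenproblems. Let $A$ be a tuple with $S_L(A),S_R(A)\succ0$, and put
$$T_L^0=t_\alpha(S_L(A)),\qquad T_R^0=t_1(S_R(A)),$$
$$\Lambda_L=\alpha(T_L^0)^{-1}+\Phi_A(T_R^0),\qquad \Lambda_R=(T_R^0)^{-1}+\Phi_A^*(T_L^0).$$
Define a symmetric operator on pairs of matrices by
$$\mathcal M_A(U,V)=\Big(U\Lambda_L-\sum_iX_iVA_i^T,\ \ V\Lambda_R-\sum_iX_i^TUA_i\Big).$$
It can be applied while holding one data matrix in memory at a time.

**Algorithm 1.** Use $m/n$ for $\alpha$, and let $\eta=1/\log\log n$.

1. For each $p'\le p$ and $q'\le q$, take an $\eta$-net of the $p'\times q'$ tuples with $\|A\|_F\le1/\eta$. For each net point with $S_L(A),S_R(A)\succ0$, compute the $p^2$ eigenvectors of $\mathcal M_A$ with smallest eigenvalues.
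2. Let $\mathcal U\subset\mathbb R^m$ and $\mathcal V\subset\mathbb R^n$ be spanned by the columns of the two parts of these eigenvectors. Enlarge them if needed to dimensions $p$ and $q$.
3. By grid search, minimize (3) to within $\eta$ over $\|A\|_F\le1/\eta$ and over $U,V$ with columns in $\mathcal U,\mathcal V$.

**Proposition 1.** *If $p\ge r_L$ and $q\ge r_R$, Algorithm 1 returns an AGLRAM solution. It solves $n^{o(1)}$ eigenproblems and searches a grid of $n^{o(1)}$ points.*

The proposition shows that the statistical gain needs only polynomial time. The net is very large, and we do not claim that this implementation is practical.

### 3.3. Connections with existing methods

When $I=1$, criterion (3) is a singular value shrinkage rule, and Theorem 3 recovers the optimal error in [7]. Near zero, the penalty is a sum of nuclear norms of unfoldings, as in [17], but it is applied to a core of fixed size.

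We found the penalty by maximizing the Thouless–Anderson–Palmer approximation to the marginal likelihood over the Gram matrices of the two factors. That approximation is used for Bayesian estimation in [18]. It plays no role in our proofs.

## 4. Theoretical properties

### 4.1. The set of attainable cores

Let $\mathcal K_n$ be the set of triples $(L^TU,\ R^TV,\ U^TXV)$ as $U,V$ range over all orthonormal bases of ranks $p,q$. Define
$$\mathcal K=\Big\{\big(P,\,Q,\,P^TWQ+\sqrt\alpha\,\rho+\kappa\big):\ P^TP+S_L(\rho)\preceq\mathrm{Id},\ \ Q^TQ+S_R(\kappa)\preceq\mathrm{Id}\Big\},$$
where $\rho$ and $\kappa$ are tuples of $p\times q$ matrices.

**Theorem 1.** *Under model (1), the Hausdorff distance between $\mathcal K_n$ and $\mathcal K$ tends to zero in probability.*

The part of each basis that is not spent on the signal can be spent on fitting noise, and $\mathcal K$ gives the exact tradeoff. Without a signal, the statement is related to the convergence of matrix ranges of random matrices [19].

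### 4.2. The limit of GLRAM

For positive semidefinite $a,S$, let $F(a,S)=\|a^{1/2}S^{1/2}\|_*$. For $\|P\|,\|Q\|\le1$, define
$$\psi(A,P,Q)=\langle A,P^TWQ\rangle+\sqrt\alpha\,F(\mathrm{Id}-P^TP,S_L(A))+F(\mathrm{Id}-Q^TQ,S_R(A)).$$
The threshold is governed by the norm
$$\nu_\gamma(W)=\max\Big\{\Big\|\sum_iW_i\otimes B_i\Big\|:\ S_L(B)\preceq\gamma\,\mathrm{Id},\ \ S_R(B)\preceq\gamma^{-1}\mathrm{Id}\Big\},$$
where the $B_i$ have size $r_L\times r_R$. We call such tuples $B$, of any size, *admissible*.

**Theorem 2.** *Let $(\hat U,\hat V)$ be a GLRAM solution under model (1), and put $\gamma=\sqrt{q/p}$.*

*(a) In probability,*
$$\|\hat U^TX\hat V\|_F\to\max\{\psi(A,P,Q):\|A\|_F=1,\ \|P\|\le1,\ \|Q\|\le1\}.$$
*The distance from $(L^T\hat U,R^T\hat V)$ to the set of maximizing pairs $(P,Q)$ tends to zero in probability.*

*(b) Suppose that $p=q$ or $I\ge\max(p,q)$. If $\nu_\gamma(W)<\alpha^{1/4}$, then $L^T\hat U\to0$ and $R^T\hat V\to0$ in probability.*

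*(c) Suppose that $p\ge r_L$, $q\ge r_R$ and $I\ge\dim\operatorname{span}\{W_i\}+\max(p,q)$. If $\nu_\gamma(W)>\alpha^{1/4}$, then $\|L^T\hat U\|$ and $\|R^T\hat V\|$ exceed a positive constant with probability tending to one.*

### 4.3. The limit of AGLRAM and its optimality

On pairs of positive semidefinite matrices, consider the map
$$\Gamma(x,y)=\Big(\mathrm{Id}-\big(\mathrm{Id}+\Phi_W(y)/\alpha\big)^{-1},\ \ \mathrm{Id}-\big(\mathrm{Id}+\Phi_W^*(x)\big)^{-1}\Big).$$
It is continuous and preserves the semidefinite order. Its iterates from $(\mathrm{Id},\mathrm{Id})$ therefore decrease to its largest fixed point, which we denote by $(x_*,y_*)$. Put
$$e_*=\|W\|_F^2-\operatorname{tr}\big(x_*\Phi_W(y_*)\big).$$

**Theorem 3.** *Assume model (1) with $p\ge r_L$ and $q\ge r_R$. For every $W$, every AGLRAM solution $(\hat U,\hat V,\hat A)$ satisfies*
$$L^T\hat U\hat U^TL\succeq x_*-o_P(1)\mathrm{Id},\qquad R^T\hat V\hat V^TR\succeq y_*-o_P(1)\mathrm{Id},$$
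$$\|\hat U\hat A\hat V^T-LWR^T\|_F^2\to e_*\quad\text{in probability}.$$

By orthogonal invariance of the noise, these statements hold uniformly in $L$ and $R$. The next theorem shows that they cannot be improved.

**Theorem 4.** *In model (1), let $L$ and $R$ be independent and uniformly distributed. Let the orthogonal projections $\hat\Pi_L,\hat\Pi_R$, of bounded rank, and the tuple $\hat M$ be any estimators. They may depend on $W$. Then*
$$L^T\hat\Pi_LL\preceq x_*+o_P(1)\mathrm{Id},\qquad R^T\hat\Pi_RR\preceq y_*+o_P(1)\mathrm{Id},$$
$$\|\hat M-LWR^T\|_F^2\ge e_*-o_P(1).$$

Thus a single estimator is optimal in every signal direction at once, and not knowing $W$ costs nothing in the limit. The map $\Gamma$ is the Gaussian-prior form of the recursion in [15], and Theorem 4 is what [13–15] lead one to expect. We prove it directly in the form needed here.

### 4.4. Comparison of the thresholds

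Let $\omega(W)=\|\sum_iW_i\otimes W_i\|^{1/2}$. This is Pisier's operator Hilbert space norm [20]. It corresponds to the recovery condition in [15].

**Proposition 2.** *(a) The matrices $x_*$ and $y_*$ are nonzero if and only if $\omega(W)>\alpha^{1/4}$.*

*(b) For every $\gamma>0$, $\nu_\gamma(W)\le\omega(W)$. The inequality is strict if both of the following hold:*

- *no nonzero vectors $u,v$ satisfy $u^TW_iv=0$ for all $i$;*
- *$S_L(W)$ and $S_R(W)$ are not both multiples of the identity.*

**Corollary 1.** *Let $p=r_L$, $q=r_R$, $\max(r_L,r_R)\ge2$ and $I\ge r_L+r_R-1$. For Lebesgue-almost every $W$, there is a nonempty open interval of scalings $t$ with the following property. When the coefficients are $tW$, the GLRAM overlaps tend to zero, while the AGLRAM overlaps stay bounded away from zero in norm.*

## 5. Worked examples

The gap can be very large. Both examples use the true ranks and the bound
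$$\Big\|\sum_iW_i\otimes B_i\Big\|\le\min\Big\{\|S_L(W)\|\,\|S_R(B)\|,\ \|S_R(W)\|\,\|S_L(B)\|\Big\}^{1/2}.\tag{4}$$
It follows by writing the sum as a block row times a block column.

### 5.1. 2DSVD succeeds and GLRAM fails

Take $I=r$, all ranks equal to $r+1$, and
$$W_i=\theta(e_0e_i^T+e_ie_0^T),\qquad i=1,\dots,r,\qquad 0<\theta<\alpha^{1/4}.$$
Up to permuting rows and columns, $W$ is the direct sum of the tuples $(\theta e_i^T)$ and $(\theta e_i)$. Applying (4) to each block gives $\nu_1(W)\le\theta$. By Theorem 2(b), both GLRAM subspaces are asymptotically orthogonal to the truth.

In $[X_1,\dots,X_I]$, the direction $Le_0$ has squared signal strength $r\theta^2$. For $r\theta^4>\alpha$, a rescaling of (2) shows that the leading 2DSVD vector has limiting squared cosine
$$\frac{r\theta^4-\alpha}{\theta^2(r\theta^2+\alpha)}$$
with $Le_0$. This tends to one as $r$ grows. The fixed-dimension ordering in [5] can thus be completely reversed.

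### 5.2. APVD succeeds and GLRAM fails

Take $p=r_L=1$ and $q=r_R=I$. Let $W_1=\theta e_1^T$ and $W_i=\theta q^{-1/2}e_i^T$ for $i\ge2$. By (4), $\nu_\gamma(W)\le\sqrt2\,\theta q^{-1/4}$. Fix any $\theta>\alpha^{1/4}$ and take $q$ large. Then GLRAM again has vanishing overlaps.

APVD with its recommended tuning keeps one left singular vector per matrix. For large $q$, only $X_1$ is above the threshold in (2). The retained vectors are asymptotically orthogonal, by independence and rotational invariance around $L$. The first has the largest weight, so APVD returns it up to $o_P(1)$. Its limiting squared cosine is (2), which tends to one as $\theta$ grows.

By Theorems 3 and 4, AGLRAM does at least as well as the successful method in each example.

## 6. Conclusions

For a fixed number of large matrices with i.i.d. Gaussian noise, the least squares fit is not the right benchmark for two-sided dimension reduction. Its limit is computable, and its threshold is typically suboptimal. An explicit penalty on the core removes the whole loss.

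Several questions remain. We have not treated non-Gaussian noise or a growing number of subjects. When $I$ is small, Theorem 2(a) still applies, but we do not always have a closed form for the GLRAM threshold. Finally, our results concern global optima. It would be useful to know whether alternating minimization of (3) reaches one.

## Appendix A. Proofs

We use three standard facts about $F$. Nuclear norm duality gives
$$\max\{\langle A,\rho\rangle:S_L(\rho)\preceq a\}=F(a,S_L(A)),\tag{A.1}$$
and likewise for $S_R$. Next,
$$\sqrt\alpha\,F(a,S)=\inf_{T\succ0}\tfrac12\{\alpha\operatorname{tr}(T^{-1}a)+\operatorname{tr}(TS)\}.\tag{A.2}$$
Finally, if $a,S\succ0$, the minimizer is the unique $T\succ0$ with $TST=\alpha a$. There $\sqrt\alpha F$ is smooth, with gradient $\alpha T^{-1}/2$ in $a$ and $T/2$ in $S$.

We also use the spectrum inclusion theorem of Bandeira, Boedihardjo and van Handel [21]. Let $H=\sum_kg_kH_k$, where the $g_k$ are i.i.d. $N(0,1)$ and $H_0,H_k$ are symmetric $d\times d$ matrices. Put $\sigma^2=\|\mathbb EH^2\|$ and $v^2=\|\operatorname{Cov}(\operatorname{vec}H)\|$. With probability at least $1-e^{-t^2}$,
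$$\lambda_{\max}(H_0+H)\le\lambda_{\max}\Big(H_0\otimes1+\sum_kH_k\otimes s_k\Big)+C\{\sqrt{v\sigma}\,(\log d)^{3/4}+vt\}.\tag{A.3}$$
Here $C$ is universal, and the $s_k$ are free standard semicircular variables.

**Lemma 1.** *Fix a $p\times q$ tuple $A$ and matrices $T_L,T_R\succ0$. With probability tending to one, all $U\in\mathbb R^{m\times p}$ and $V\in\mathbb R^{n\times q}$, orthonormal or not, satisfy*
$$\begin{aligned}2\langle A,U^TEV\rangle\le{}&\alpha\operatorname{tr}\big(T_L^{-1}U^T(\mathrm{Id}-LL^T)U\big)+\operatorname{tr}\big(\Phi_A(T_R)U^TU\big)\\&+\operatorname{tr}\big(T_R^{-1}V^T(\mathrm{Id}-RR^T)V\big)+\operatorname{tr}\big(\Phi_A^*(T_L)V^TV\big)\\&+o(1)\big(\|U\|_F^2+\|V\|_F^2\big).\end{aligned}$$

**Proof.** The left side is the quadratic form of the Gaussian operator
$$H(U,V)=\Big(\sum_iE_iVA_i^T,\ \sum_iE_i^TUA_i\Big).$$
It has $\sigma=O(1)$ and $v=O(n^{-1/2})$.

We use the easy half of Lehner's formula [22]. Write $s_k=\ell_k+\ell_k^*$, where $\ell_j^*\ell_k=\delta_{jk}$, and let $B=\sum_kH_k\otimes\ell_k$. For any $Z\succ0$, expanding $(Z^{-1/2}-Z^{1/2}B)^*(Z^{-1/2}-Z^{1/2}B)\succeq0$ gives
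$$B+B^*\preceq\big(Z^{-1}+\mathbb E[HZH]\big)\otimes1.$$
Hence (A.3), with $H_0=-Z^{-1}-\mathbb E[HZH]$ and $t=\log n$, yields
$$H\preceq Z^{-1}+\mathbb E[HZH]+o(1)\mathrm{Id}$$
with probability tending to one.

Choose $Z(U,V)=(D_LUT_L/\alpha,\ D_RVT_R)$, where
$$D_L=\mathrm{Id}+(\sqrt n-1)LL^T,\qquad D_R=\mathrm{Id}+(\sqrt n-1)RR^T.$$
Then
$$\mathbb E[HZH](U,V)=\Big(\frac{\operatorname{tr}D_R}{n}\,U\Phi_A(T_R),\ \ \frac{\operatorname{tr}D_L}{\alpha n}\,V\Phi_A^*(T_L)\Big).$$
Both scalar factors tend to one. Also $D_L^{-1}=\mathrm{Id}-LL^T+O(n^{-1/2})$, and similarly for $D_R^{-1}$. The claim follows. ∎

**Proof of Theorem 1.** We have $U^TXV=P^TWQ+U^TEV$ with $P=L^TU$ and $Q=R^TV$. It therefore suffices to treat $W=0$.

*Outer bound.* Put $a=\mathrm{Id}-P^TP$ and $b=\mathrm{Id}-Q^TQ$. For fixed contractions $P,Q$, the set of $N$ with $(P,Q,N)\in\mathcal K$ is compact and convex. By (A.1) and (A.2), it consists of those $N$ for which
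$$2\langle A,N\rangle\le\alpha\operatorname{tr}(T_L^{-1}a)+\operatorname{tr}(T_LS_L(A))+\operatorname{tr}(T_R^{-1}b)+\operatorname{tr}(T_RS_R(A))\tag{A.4}$$
for all $A$ and all $T_L,T_R\succ0$.

With probability tending to one, $\mathcal K_n$ lies in the compact set where $\|P\|,\|Q\|\le1$ and $\|N_i\|\le2+\sqrt\alpha$. Consider the points of that set at distance at least $\delta$ from $\mathcal K$. Each violates some inequality (A.4) by a positive margin throughout a neighborhood. Finitely many such neighborhoods cover them. Lemma 1 shows that, with probability tending to one, $\mathcal K_n$ meets none of these neighborhoods.

*Inner bound.* By compactness and scaling, it suffices to approximate one point of $\mathcal K$ for which both constraints are strict.

We first build two families of orthonormal vectors, called left nodes in $\mathbb R^m$ and right nodes in $\mathbb R^n$. The left roots are the columns of $L$ and $p$ further fixed orthonormal vectors orthogonal to $L$. The right roots are defined in the same way from $R$, with $q$ further vectors. Each right node $v$ has left children $v\cdot i$, and each left node $u$ has right children $u\cdot i$, for $i\le I$.

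Treat the pairs (node, $i$) one at a time in order of depth, up to a fixed depth $k$. To treat $(v,i)$, expose $E_iv$, project it off all left nodes defined so far, and normalize. The result is $v\cdot i$. Treat $(u,i)$ in the same way, using $E_i^Tu$.

We apply the usual Gaussian conditioning rule [23]. Given the exposed products, the restriction of $E_i$ to the orthogonal complements of the nodes already treated with index $i$ is still an i.i.d. Gaussian matrix. So when $(v,i)$ is treated, the inner product of $E_iv$ with a left node behaves as follows:

- it is $N(0,1/n)$ if the node is defined but not yet treated with index $i$;
- it tends to $\sqrt\alpha$ if the node is $v\cdot i$;
- it is zero if the node is defined later.

The same holds for $E_i^Tu$, with $1$ in place of $\sqrt\alpha$. Consider whichever of $(u,i)$ and $(v,i)$ is treated first. For all nodes of depth at most $k$, we obtain
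$$u^TE_iv=\sqrt\alpha\,\mathbf 1\{u=v\cdot i\}+\mathbf 1\{v=u\cdot i\}+o_P(1).\tag{A.5}$$

Next attach vectors $c_u\in\mathbb R^p$ and $d_v\in\mathbb R^q$ to the nodes. The left roots receive the rows of $P$ and the rows of $(\mathrm{Id}-P^TP-S_L(\rho))^{1/2}$. The right roots receive the rows of $Q$ and of $(\mathrm{Id}-Q^TQ-S_R(\kappa))^{1/2}$. For children, set
$$c_{v\cdot i}=\rho_id_v,\qquad d_{u\cdot i}=\kappa_i^Tc_u.$$
Let $U=\sum_uuc_u^T$ and $V=\sum_vvd_v^T$, summing over depths at most $k$. Then $L^TU=P$ and $R^TV=Q$.

Let $\mathcal T(g,h)=(\Phi_\rho(h),\Phi_\kappa^*(g))$. The roots contribute $(\mathrm{Id},\mathrm{Id})-\mathcal T(\mathrm{Id},\mathrm{Id})$ to $(U^TU,V^TV)$, and each further depth applies $\mathcal T$ once. Hence
$$(U^TU,V^TV)=(\mathrm{Id},\mathrm{Id})-\mathcal T^{k+1}(\mathrm{Id},\mathrm{Id}).$$
The last term decays geometrically in $k$, because the constraints are strict. By (A.5),
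$$U^TE_iV=\sqrt\alpha\,\rho_i\sum_vd_vd_v^T+\sum_uc_uc_u^T\,\kappa_i+o_P(1),$$
where the sums run over depths less than $k$. For large $k$, this is arbitrarily close to $\sqrt\alpha\rho_i+\kappa_i$. Replacing $U$ by $U(U^TU)^{-1/2}$, and $V$ likewise, completes the proof. ∎

**Proof of Theorem 2.** (a) By (A.1), $\psi(A,P,Q)$ is the maximum of $\langle A,C\rangle$ over those $C$ with $(P,Q,C)\in\mathcal K$. Also $\|C\|_F=\max_{\|A\|_F=1}\langle A,C\rangle$. Hausdorff convergence of compact sets gives convergence of the maximum of a continuous function. It also forces near-maximizers to approach the limiting set of maximizers.

For (b) and (c) we need two observations. Write $\nu=\nu_\gamma(W)$. First, every admissible $B$ satisfies
$$\langle W,PBQ^T\rangle\le\nu\|P\|_F\|Q\|_F.\tag{A.6}$$
For $B$ of size $r_L\times r_R$, this is the definition of $\nu$, and equality is attained for suitable $B,P,Q$. For other sizes, write $P=(PP^T)^{1/2}J$ and $Q=(QQ^T)^{1/2}J'$ with contractions $J,J'$. The tuple $JBJ'^T$ is again admissible.

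Second, let $D_L,D_R\succeq0$ have sizes $p,q$, equal trace $\tau>0$, and eigenpairs $(\lambda_a,f_a)$ and $(\mu_b,g_b)$. For each residue $k$ modulo $\max(p,q)$, put
$$A'_k=\sum_{a+b\equiv k}\sqrt{\lambda_a\mu_b/\tau}\;f_ag_b^T.\tag{A.7}$$
Each $a$ and each $b$ occurs at most once in $A'_k$. Hence $S_L(A')=D_L$ and $S_R(A')=D_R$.

Call $A$ *balanced* if $S_L(A)=\mathrm{Id}/p$ and $S_R(A)=\mathrm{Id}/q$. A balanced tuple exists if $p=q$, trivially, and if $I\ge\max(p,q)$, by (A.7). With $P=Q=0$, it gives the value $\psi_0=\sqrt{\alpha p}+\sqrt q$.

(b) Take $\|A\|_F=1$. Let $N_L=\max(1,pS_L(A))$ and $N_R=\max(1,qS_R(A))$, with the maximum applied to eigenvalues. Put
$$e_L=\operatorname{tr}(P^TPN_L)\ge\|P\|_F^2,\qquad e_R=\operatorname{tr}(Q^TQN_R)\ge\|Q\|_F^2.$$
Since $N_L,N_R\succeq\mathrm{Id}$, the tuple $(pq)^{1/4}N_L^{-1/2}AN_R^{-1/2}$ is admissible. So (A.6) gives
$$\langle A,P^TWQ\rangle\le\nu(pq)^{-1/4}\sqrt{e_Le_R}.$$
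The identity $\max(1,s)+\min(1,s)=1+s$ shows that $\operatorname{tr}N_L+\operatorname{tr}(pS_L(A)N_L^{-1})=2p$. Apply (A.2) to $pS_L(A)$, with $\alpha$ replaced by $1$ and $T=N_L^{-1}$. This gives
$$F(\mathrm{Id}-P^TP,S_L(A))\le\sqrt p-\frac{e_L}{2\sqrt p},$$
and the right side is treated in the same way. By the arithmetic–geometric mean inequality,
$$\psi(A,P,Q)\le\psi_0-\Big(1-\frac{\nu}{\alpha^{1/4}}\Big)\Big(\frac{\sqrt\alpha\,e_L}{2\sqrt p}+\frac{e_R}{2\sqrt q}\Big).$$
Since $\psi_0$ is attained, every maximizer has $P=0$ and $Q=0$. Now apply (a).

(c) An orthogonal mixing of the index $i$ changes neither $\nu$ nor the variational problem. So assume $W_i=0$ for $i>d$, where $d=\dim\operatorname{span}\{W_i\}$. Take $B,P_0,Q_0$ attaining equality in (A.6), with $\|P_0\|_F=\|Q_0\|_F=1$ and $B_i=0$ for $i>d$. Pad them with zeros to ranks $p,q$.

The tuple $(pq)^{-1/4}B$ has $S_L\preceq\mathrm{Id}/p$ and $S_R\preceq\mathrm{Id}/q$, and the two deficits have equal trace. By (A.7), the unused indices complete it to a balanced tuple $A$. Then
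$$\psi(A,\varepsilon sP_0,\varepsilon tQ_0)=\psi_0+\varepsilon^2\Big\{\frac{\nu st}{(pq)^{1/4}}-\frac{\sqrt\alpha\,s^2}{2\sqrt p}-\frac{t^2}{2\sqrt q}\Big\}+O(\varepsilon^4).$$
As $\nu>\alpha^{1/4}$, this exceeds $\psi_0$ for suitable $s,t$ and small $\varepsilon$.

If $P=0$ or $Q=0$, then $\psi\le\sqrt\alpha\operatorname{tr}S_L^{1/2}+\operatorname{tr}S_R^{1/2}\le\psi_0$. Both $P$ and $Q$ are therefore nonzero on the compact set of maximizers. Apply (a). ∎

For $0\preceq x\prec\mathrm{Id}$ and $0\preceq y\prec\mathrm{Id}$, define
$$f(x,y)=\tfrac12\operatorname{tr}\big(x\Phi_W(y)\big)+\tfrac\alpha2\{\operatorname{tr}x+\log\det(\mathrm{Id}-x)\}+\tfrac12\{\operatorname{tr}y+\log\det(\mathrm{Id}-y)\}.$$

**Lemma 2.** *The unique maximizer of $f$ is $(x_*,y_*)$.*

**Proof.** A maximizer exists, since $f\to-\infty$ as $\mathrm{Id}-x$ or $\mathrm{Id}-y$ becomes singular. In each variable separately, $f$ is strictly concave, and its gradient vanishes at the corresponding component of $\Gamma$. So every maximizer $(x,y)$ is a fixed point of $\Gamma$.

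Put $\delta_x=x_*-x\succeq0$ and $\delta_y=y_*-y\succeq0$. Let $\epsilon_k$ and $\epsilon'_k$ be the eigenvalues of $(\mathrm{Id}-x)^{-1}\delta_x$ and $(\mathrm{Id}-y)^{-1}\delta_y$. They lie in $[0,1)$. Subtracting the fixed point equations gives
$$\Phi_W(\delta_y)=\alpha\{(\mathrm{Id}-x_*)^{-1}-(\mathrm{Id}-x)^{-1}\},$$
and a similar equation for $\Phi_W^*(\delta_x)$. Hence
$$\operatorname{tr}(\delta_x\Phi_W(\delta_y))=\alpha\sum_k\frac{\epsilon_k^2}{1-\epsilon_k}=\sum_k\frac{\epsilon_k'^2}{1-\epsilon'_k}.$$
The gradient of $f$ vanishes at $(x,y)$, so
$$f(x_*,y_*)-f(x,y)=\frac\alpha2\sum_kg(\epsilon_k)+\frac12\sum_kg(\epsilon'_k),$$
where
$$g(\epsilon)=\frac{\epsilon^2}{2(1-\epsilon)}+\epsilon+\log(1-\epsilon)=\sum_{l\ge3}\Big(\frac12-\frac1l\Big)\epsilon^l.$$
The difference is positive unless $\delta_x=0$ and $\delta_y=0$. ∎

**Proof of Theorem 3.** With $C=U^TXV$, minimizing (3) amounts to maximizing
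$$\langle A,C\rangle-\tfrac12\|A\|_F^2-\operatorname{tr}j_{m/n}(S_L(A))-\operatorname{tr}j_1(S_R(A)).\tag{A.8}$$
Comparison with $A=0$ gives $\|\hat A\|_F\le2\|\hat U^TX\hat V\|_F+o_P(1)$, so we may confine $A$ to a fixed compact set. By Theorem 1, $(\hat A,L^T\hat U,R^T\hat V)$ approaches the set of maximizers of
$$\Psi(A,P,Q)=\psi(A,P,Q)-\tfrac12\|A\|_F^2-\operatorname{tr}j_\alpha(S_L(A))-\operatorname{tr}j_1(S_R(A)).$$
We determine these maximizers in four steps.

*Step 1: a lower bound.* Write $\xi=P^TP$ and $\zeta=Q^TQ$. Suppose that
$$A=P^TWQ,\qquad S_L(A)=\alpha\xi^2(\mathrm{Id}-\xi)^{-1},\qquad S_R(A)=\zeta^2(\mathrm{Id}-\zeta)^{-1}.\tag{A.9}$$
On each positive eigenvalue of $\xi$ we have $t_\alpha(S_L)=(1-\xi)/\xi$. It follows that
$$\sqrt\alpha\,F(\mathrm{Id}-\xi,S_L)=\alpha\operatorname{tr}\xi,\qquad \operatorname{tr}j_\alpha(S_L)=\tfrac\alpha2\{\operatorname{tr}\xi-\log\det(\mathrm{Id}-\xi)\}.$$
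The right side is analogous, and $\|A\|_F^2=\operatorname{tr}(PP^T\Phi_W(QQ^T))$. Thus (A.9) implies
$$\Psi(A,P,Q)=f(PP^T,QQ^T).$$
By the fixed point equations, (A.9) holds for $P=[x_*^{1/2},0]$, $Q=[y_*^{1/2},0]$ and $A=P^TWQ$. Therefore $\max\Psi\ge f(x_*,y_*)$.

*Step 2: reduction to a smooth point.* Let $(A,P,Q)$ maximize $\Psi$. If $A=0$, then $\max\Psi=0=f(0,0)$. Step 1 and Lemma 2 give $x_*=0$ and $y_*=0$, so the conclusion (A.12) below holds.

Otherwise, $\Psi$ depends on $P$ and $Q$ only through their restrictions to the ranges of $S_L(A)$ and $S_R(A)$. Restrict $A,P,Q$ to these ranges. The smaller problem embeds in the original one by padding with zeros. We thus obtain a maximizer of the smaller problem with $S_L,S_R\succ0$.

Suppose that $a=\mathrm{Id}-P^TP$ is singular. Replacing $P$ by $\sqrt{1-\varepsilon}\,P$ replaces $a$ by $(1-\varepsilon)a+\varepsilon\,\mathrm{Id}$. By Weyl's inequality, the term $F(a,S_L)=\operatorname{tr}(S_L^{1/2}aS_L^{1/2})^{1/2}$ then becomes at least
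$$\sqrt{1-\varepsilon}\,F(a,S_L)+\sqrt{\varepsilon\lambda_{\min}(S_L)}.$$
The other terms of $\Psi$ change by $O(\varepsilon)$, which contradicts maximality. Hence $a\succ0$, and likewise $b=\mathrm{Id}-Q^TQ\succ0$. So $\Psi$ is smooth at the maximizer, which is an interior point.

*Step 3: the stationarity equations.* Let $T_L,T_R\succ0$ solve $T_LS_LT_L=\alpha a$ and $T_RS_RT_R=b$. Take $T_L^0,T_R^0$ as in Section 3.2, and put $M_L=T_L^0-T_L$ and $M_R=T_R^0-T_R$. Differentiating in $P$, $Q$ and $A$ gives
$$\sum_iW_iQA_i^T=\alpha PT_L^{-1},\qquad \sum_iW_i^TPA_i=QT_R^{-1},\tag{A.10}$$
$$P^TW_iQ=A_i+M_LA_i+A_iM_R.\tag{A.11}$$
Multiply (A.11) on the right by $A_i^T$ and sum over $i$. By (A.10), the left side becomes
$$\alpha P^TPT_L^{-1}=\alpha T_L^{-1}-T_LS_L.$$
Since $(\mathrm{Id}+T_L^0)S_L=\alpha(T_L^0)^{-1}$, the right side becomes
$$\alpha(T_L^0)^{-1}-T_LS_L+\Phi_A(M_R).$$
Thus $\alpha\{T_L^{-1}-(T_L^0)^{-1}\}=\Phi_A(M_R)$. Equivalently,
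$$M_L=\alpha^{-1}\sum_i(T_LA_i)\,M_R\,(T_L^0A_i)^T.$$
Bounding this product of a block row, a block diagonal matrix and a block column gives
$$\|M_L\|\le\|\alpha^{-1}T_LS_LT_L\|^{1/2}\,\|\alpha^{-1}T_L^0S_LT_L^0\|^{1/2}\,\|M_R\|.$$
The first matrix on the right is $a\preceq\mathrm{Id}$. The second is $T_L^0(\mathrm{Id}+T_L^0)^{-1}\prec\mathrm{Id}$. So $\|M_L\|\le c\|M_R\|$ for some $c<1$. The same argument on the other side gives $\|M_R\|\le c'\|M_L\|$ with $c'<1$. Hence $M_L=0$ and $M_R=0$.

*Step 4: conclusion.* Now (A.11) reads $A=P^TWQ$. Also $a=T_L^0(\mathrm{Id}+T_L^0)^{-1}$, so $P^TP=(\mathrm{Id}+T_L^0)^{-1}$, and similarly for $Q$. These identities give (A.9). Therefore
$$f(PP^T,QQ^T)=\max\Psi\ge f(x_*,y_*).$$
Lemma 2 forces $PP^T=x_*$ and $QQ^T=y_*$. Restoring the discarded columns, we find that every maximizer of $\Psi$ satisfies
$$PP^T\succeq x_*,\qquad QQ^T\succeq y_*,\qquad \langle A,P^TWQ\rangle=\|A\|_F^2=\operatorname{tr}\big(x_*\Phi_W(y_*)\big).\tag{A.12}$$
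The theorem follows, because $\|UAV^T-LWR^T\|_F^2=\|W\|_F^2-2\langle A,P^TWQ\rangle+\|A\|_F^2$. The proof also shows that $\max\Psi=f(x_*,y_*)$. ∎

**Proof of Proposition 1.** The net and the dimensions of $\mathcal U,\mathcal V$ have size $\eta^{-O(1)}$. The final grid has size $\exp(\eta^{-O(1)})=n^{o(1)}$.

It remains to show that $\mathcal U,\mathcal V$ support a point at which (A.8) is at least $f(x_*,y_*)-o_P(1)$. If $x_*=0$, take $A=0$. Otherwise let $A$ be the core from Step 1, restricted to the ranges of $x_*$ and $y_*$. It has $S_L,S_R\succ0$. Let $(U^\circ,V^\circ)$ maximize $\langle A,U^TXV\rangle$ over orthonormal bases of the matching sizes. By Theorem 1, (A.8) at this point tends to $f(x_*,y_*)$.

Consequently, $A$ is an asymptotic maximizer of (A.8) for $C^\circ=U^{\circ T}XV^\circ$. Stationarity at the smooth point $A$ gives
$$C^\circ\to A+T_L^0A+AT_R^0.$$
First-order optimality of $U^\circ$ gives $\sum_iX_iV^\circ A_i^T=U^\circ\sum_iC_i^\circ A_i^T$, and the last sum tends to $\Lambda_L$. The right side is analogous. Hence $\|\mathcal M_A(U^\circ,V^\circ)\|_F\to0$ in probability.

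Next apply Lemma 1 with $T_L=T_L^0+\varepsilon\,\mathrm{Id}$ and $T_R=T_R^0+\varepsilon\,\mathrm{Id}$. The derivative of $\alpha T_L^{-1}+\Phi_A(T_R)$ at $\varepsilon=0$ is $S_L-\alpha(T_L^0)^{-2}\prec0$, and similarly on the right. So, for some $c>0$, the operator $\mathcal M_A$ formed with $E$ in place of $X$ is at least $c\,\mathrm{Id}$ with probability tending to one.

The signal adds an off-diagonal block of rank at most $r_Lp\le p^2$. Thus $\mathcal M_A$ has at most $p^2$ eigenvalues below $c$. Moving $A$ to the nearest net point, and $\alpha$ to $m/n$, changes the operator by $o_P(1)$ in norm. It follows that $(U^\circ,V^\circ)$ is within $o_P(1)$ of the span of the computed eigenvectors. Project its columns onto $\mathcal U,\mathcal V$, orthonormalize, complete to ranks $p,q$, and pad $A$ with zeros. ∎

**Proof of Theorem 4.** *Step 1: Gaussian factors.* Let $G_L,G_R$ have i.i.d. $N(0,1)$ entries. The polar factors of $G_L/\sqrt m$ and $G_R/\sqrt n$ are uniformly distributed. They differ from these matrices by $O_P(n^{-1/2})$ in Frobenius norm.

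Using $G_L/\sqrt m$ and $G_R/\sqrt n$ in (1), instead of their polar factors, therefore shifts the mean of $\sqrt nX$ by $O_P(1)$. The two joint laws of $(G_L,G_R,X)$ are mutually contiguous, so $o_P(1)$ statements transfer in both directions. From now on, $L=G_L/\sqrt m$ and $R=G_R/\sqrt n$.

*Step 2: side information.* We use a standard device; see, for example, [24]. Let $G=(\operatorname{vec}G_L,\operatorname{vec}G_R)$, and reveal $Y_t=tG+B_t$, where $B$ is an independent Brownian motion. Consider three σ-fields. Each contains $Y_t$, together with one of the following:

- all of $X$, giving $\mathcal D$;
- $X$ without the first rows of the $X_i$, giving $\mathcal C$;
- $X$ without the first columns of the $X_i$.

For each of them,
$$\frac{d}{dt}\mathbb E\operatorname{tr}\operatorname{Cov}(G\mid\cdot)=-\mathbb E\|\operatorname{Cov}(G\mid\cdot)\|_F^2.$$
Since $\mathbb E\|G\|^2=O(n)$, some $t\le n^{-1/2}$ makes $\mathbb E\|\operatorname{Cov}(G\mid\cdot)\|_F^2=O(n^{3/2})$ for all three. Fix this $t$.

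For any of the three σ-fields, write $L=\hat L+\bar L$, where $\hat L$ is the conditional mean. The conditional covariance of $\operatorname{vec}L$ tends to zero in Frobenius norm. Hence
$$K^T\bar L\to0,\qquad(\bar L^1)^T\bar L^2\to0\tag{A.13}$$
in probability. Here $K$ is any matrix that is measurable for that σ-field, has norm $O_P(1)$ and has boundedly many columns. The superscripts denote conditionally independent copies. The same statements hold for $R$.

Let $\hat x=\hat L^T\hat L$ and $\hat y=\hat R^T\hat R$ be computed from $\mathcal D$.

*Step 3: one row.* Let $\ell$ be the first row of $G_L$. Given $\mathcal C$, it is Gaussian with covariance $(1+t)^{-1}\mathrm{Id}$ and is independent of $R$. The first rows of the $\sqrt nX_i$ are
$$z_i+\sqrt{n/m}\,RW_i^T\ell,$$
with independent standard Gaussian vectors $z_i$. Compare them with the surrogate rows in which $R$ is replaced by $\hat R_c=\mathbb E[R\mid\mathcal C]$.

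Condition on $(\mathcal C,\ell)$ and on $\|R-\hat R_c\|_F\le3\sqrt{r_R}$. The latter event has probability tending to one. The $\chi^2$ divergence of the true rows from the surrogate rows is
$$\mathbb E\exp\Big\{\frac nm\,\ell^T\Phi_W\big((\bar R^1)^T\bar R^2\big)\ell\Big\}-1,$$
where both copies are conditioned in this way. By (A.13) and bounded convergence, this tends to zero in probability. So the two joint laws of $(\mathcal C,\ell,\text{rows})$ are within $o(1)$ in total variation.

In the surrogate model, the posterior of $\ell$ is Gaussian with covariance
$$\Sigma=\{(1+t)\mathrm{Id}+(n/m)\Phi_W(\hat R_c^T\hat R_c)\}^{-1}.$$
Compare the two models under squared loss in a fixed direction, truncated at a level that is then sent to infinity. The Gaussian posterior mean is optimal for this loss. We obtain
$$\mathbb E\operatorname{Cov}(\ell\mid\mathcal D)\succeq\mathbb E\Sigma-o(1)\mathrm{Id}.$$
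By exchangeability, the left side equals $\mathrm{Id}-\mathbb E\hat x$. Matrix inversion is operator convex and decreasing, and $\mathbb E\hat R_c^T\hat R_c\preceq\mathbb E\hat y$. Therefore
$$\mathrm{Id}-\mathbb E\hat x\succeq\{\mathrm{Id}+\Phi_W(\mathbb E\hat y)/\alpha\}^{-1}-o(1)\mathrm{Id}.$$
The same argument applies to the first columns.

Every limit point $(x,y)$ of $(\mathbb E\hat x,\mathbb E\hat y)$ thus satisfies $(x,y)\preceq\Gamma(x,y)$ and $(x,y)\preceq(\mathrm{Id},\mathrm{Id})$. Iterating $\Gamma$ gives $(x,y)\preceq(x_*,y_*)$.

*Step 4: subspaces.* By (A.13), any estimated projection of bounded rank satisfies
$$L^T\hat\Pi_LL=\hat L^T\hat\Pi_L\hat L+o_P(1)\preceq\hat x+o_P(1)\mathrm{Id}.\tag{A.14}$$
Apply this to a measurable AGLRAM solution. Theorem 3 gives $\hat x\succeq x_*-o_P(1)\mathrm{Id}$. So the negative part of $\hat x-x_*$, which is bounded, tends to zero in mean. Step 3 then shows that the positive part does too. Hence $\hat x\to x_*$ in probability, and likewise $\hat y\to y_*$. Now (A.14) and its right analogue prove the subspace bounds.

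*Step 5: denoising.* Put $M^\circ=\hat LW\hat R^T$ and
$$N=LWR^T-M^\circ=\bar LWR^T+\hat LW\bar R^T.$$
By (A.13), $\langle N^1,N^2\rangle\to0$ in probability. Let $K$ be any $\mathcal D$-measurable tuple of unit norm. Let $\chi$ indicate that $\|N\|_F$ is below a large constant, which holds with probability tending to one. Bounding a spectral norm by a Frobenius norm gives
$$\mathbb E[\langle K,N\rangle^2\chi\mid\mathcal D]\le\big(\mathbb E[\langle N^1,N^2\rangle^2\chi^1\chi^2\mid\mathcal D]\big)^{1/2}\to0.$$
Thus $\langle K,N\rangle\to0$ in probability. Taking $K$ parallel to $\hat M-M^\circ$ shows that
$$\|\hat M-LWR^T\|_F^2\ge\|N\|_F^2-o_P(1).$$
Taking $K$ parallel to $M^\circ$ shows that
$$\|N\|_F^2=\|W\|_F^2-\operatorname{tr}(\hat x\Phi_W(\hat y))+o_P(1),$$
which tends to $e_*$. ∎

**Proof of Proposition 2.** (a) The number $\omega^2$ is the norm of $\Phi_W$ for the Frobenius norm. It is attained at positive semidefinite matrices. Indeed, given SVDs $x=usv^T$ and $y=u's'v'^T$, the Cauchy–Schwarz inequality gives
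$$\operatorname{tr}(x^T\Phi_W(y))^2\le\operatorname{tr}\big(usu^T\Phi_W(u's'u'^T)\big)\,\operatorname{tr}\big(vsv^T\Phi_W(v's'v'^T)\big).$$
Moreover,
$$f(x,y)\le\tfrac12\operatorname{tr}(x\Phi_W(y))-\tfrac\alpha4\|x\|_F^2-\tfrac14\|y\|_F^2,$$
with equality up to third-order terms at the origin. So $f$ takes a positive value exactly when $\omega^2>\sqrt\alpha$. Apply Lemma 2. The fixed point equations show that $x_*$ and $y_*$ vanish together.

(b) Take $B,P,Q$ attaining equality in (A.6), with $\|P\|_F=\|Q\|_F=1$. Absorbing polar factors into $B$, we may assume $P,Q\succeq0$. Then
$$\nu_\gamma=\langle P^{1/2}WQ^{1/2},P^{1/2}BQ^{1/2}\rangle\le\{\operatorname{tr}P\Phi_W(Q)\}^{1/2}\{\operatorname{tr}P\Phi_B(Q)\}^{1/2}.$$
The first factor is at most $\omega$. For the second,
$$\operatorname{tr}P\Phi_B(Q)=\langle PB,BQ\rangle\le\{\operatorname{tr}(P^2S_L(B))\operatorname{tr}(Q^2S_R(B))\}^{1/2}\le1.$$
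Hence $\nu_\gamma\le\omega$.

Suppose that equality holds and that the first condition of the proposition is met. Then $P$ is proportional to $\Phi_W(Q)$, and $Q$ is proportional to $\Phi_W^*(P)$. That condition makes both positive definite. Equality in the two displays now forces $B$ to be a nonzero multiple of $W$, with $S_L(B)=\gamma\,\mathrm{Id}$ and $S_R(B)=\gamma^{-1}\mathrm{Id}$. So the second condition fails. ∎

**Proof of Corollary 1.** The tuples with $u^TW_iv=0$ for all $i$ form a subspace of codimension $I$. The pairs of lines spanned by $u,v$ form a manifold of dimension $r_L+r_R-2<I$. So the first condition of Proposition 2(b) holds almost everywhere. The second fails only on a proper algebraic subset.

Thus $\nu_\gamma(W)<\omega(W)$ almost everywhere. For
$$\alpha^{1/4}/\omega(W)<t<\alpha^{1/4}/\nu_\gamma(W),$$
apply Theorem 2(b), Proposition 2(a) and Theorem 3. ∎
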